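# Discovered Subgroups of Sublinear Size Can Reproduce Any Experimental Design With the Same Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

When subgroups are chosen after treatment has been assigned, their covariate balance is partly a result of the choice. We ask how much balance this choice can produce. Suppose that $n$ units are assigned independently, with known probabilities bounded away from zero. Attach to every set of $k$ units an arbitrary experimental design with the same marginal probabilities. We show that the sample can be divided, after assignment and without outcomes, into a sequence of subgroups of size $k$, each of which follows its design *exactly*, given the preceding ones. The expected fraction of units left over is $O((k/n)^{1/5})$. A vanishing fraction is possible for all designs precisely when $k=o(n)$. For designs with other marginals we determine the optimal coverage to first order. As a consequence, a coin-flip trial with $B=o(n)$ basis functions in general position contains $(1-o(1))n/(B+2)$ exactly balanced subgroups with high probability, which is optimal. We also show that subgroups chosen using outcomes can meet these standards of balance while displaying wholly spurious heterogeneity.

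## 1 Introduction

### 1.1 Covariate Balance in Discovered Subgroups

The paper *Uncovering Treatment-Responsive Subgroups Under Direct Bias Control* (henceforth UTRS) treats each unit's subgroup label as a free decision variable. Its program selects labels and weights so that treated and control units are balanced within every subgroup. It also suggests splitting repeatedly, for example until the program becomes infeasible.

This reverses the usual order of experimental design. A designer receives a group and chooses its treatments, perhaps by rerandomization (Morgan & Rubin, 2012), optimal allocation (Kallus, 2018), or the Gram–Schmidt walk (Harshaw et al., 2024). The program receives the treatments and chooses the groups. We ask whether the second freedom is as strong as the first: *can nearly all of a sample be divided into subgroups that are as well balanced as if each had been designed?*

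Existing answers concern groups fixed in advance or special notions of balance. Cover (1965) implies that, under coin flips, a fixed group needs about $2B$ units to balance $B$ generic functions exactly. Soberón (2018) and De Loera & Hogan (2019) study the robustness of the underlying intersection of convex hulls. Greedy extraction based on such robustness guarantees at most about $n/(2B+4)$ balanced subgroups. On the inferential side, Pashley et al. (2021) justify analyzing an experiment under another design when that design arises from the original one by suitable conditioning.

### 1.2 Prescribed Patterns in Random Assignments

For arbitrary designs, we know of two applicable tools. The Sauer–Shelah lemma (Sauer, 1972; Shelah, 1972) handles large subgroups but covers only half of the sample. The nibble method yields nearly perfect packings, but needs small subgroups. Its version for growing edge size (Alon et al., 2003) requires codegrees $o(D/(e^{2k}\log D))$ in a $D$-regular $k$-uniform hypergraph, which forces $k=O(\log n)$.

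Our proof borrows three ideas. Lemma A.1 is an analytic form of the shattering induction of Pajor (1985). Related shattering lemmas appear in Göös et al. (2023) and in Korten (2026), who also makes that induction analytic. Conditioning on random coordinates to remove dependence is due to Montanari (2008) and Raghavendra & Tan (2012). Fixing coordinates until no pattern is overrepresented follows Göös et al. (2016).

**Contribution.** For independent assignment with known, positive probabilities, we cover all but a vanishing fraction of the sample, for every $k=o(n)$ and every family of designs with matching marginals. The subgroups reproduce the sequential law of the designs exactly. The main step shows that, for a suitably chosen subgroup, imposing a design has only a second-order effect on the conditional probability of a target event. This allows the step to be repeated until the sample is almost exhausted.

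## 2 Framework

### 2.1 Motivating Illustration

For every set of $k$ units, place one allocation in a sealed envelope, such as the allocation minimizing a kernel imbalance. Then assign all $n$ units by fair coins. Call a set *matching* if its assignment agrees with its envelope, up to exchanging the two arms. A given set matches with probability $2^{1-k}$.

The Sauer–Shelah lemma says that a family of more than $\sum_{j<s}\binom nj$ binary strings displays every pattern on some $s$ coordinates. The assignments lacking $R$ disjoint matching sets cannot display every pattern on any $Rk$ coordinates. Their probability is therefore at most $\mathbb P\{\mathrm{Bin}(n,1/2)<Rk\}$, so about half of the sample can be covered when $k=o(n)$.

If exchanging arms is forbidden, one half is optimal, since every envelope could say "treat everyone." Allowing the exchange gives each unit the correct marginal probability. Our results show that this alone raises the coverage to $1-o(1)$, whatever the envelopes contain.

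### 2.2 Problem and Setup

We condition on the covariates $X_1,\dots,X_n$. The treatments $A_i$ take values in a finite set $\Sigma$ and are independent with laws $\pi_i$. Write $\pi=\bigotimes_i\pi_i$, and fix $1\le k\le n$.

**Subgroup covariate balance.** For binary treatment and basis functions $\phi=(\phi_1,\dots,\phi_B)$, UTRS requires each subgroup $C$ to carry weights $w_i\ge0$ with

$$\sum_{i\in C}A_iw_i=\sum_{i\in C}(1-A_i)w_i=1,\qquad \Big\|\sum_{i\in C}(2A_i-1)w_i\phi(X_i)\Big\|_\infty\le\delta. \tag{1}$$

Its effect estimate is $\widehat\tau(C)=\sum_{i\in C}(2A_i-1)w_iY_i$.

**Block designs.** Fix laws $\nu_i$ on $\Sigma$ such that

$$\nu_i(a)\ge\eta>0\quad\text{for all }i,a, \tag{2}$$

and put $\nu=\bigotimes_i\nu_i$. A *design family* specifies, for every $k$-set $C$, a law $D_C$ on $\Sigma^C$ with marginals $(\nu_i)_{i\in C}$. No relation between the designs of different sets is assumed. Throughout, $c,c_1,c_2,\lambda_0$ and the constants implicit in the appendices depend only on $\eta$.

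**Protocols.** A *deterministic protocol* assigns all units in steps. As a function of the history, each step does one of two things:

1. It selects a $k$-set $C$ of unassigned units, called a *block*, and draws $A_C\sim D_C$ with fresh randomness.
2. It *sets aside* a nonempty set of unassigned units and gives them treatments of its own choosing.

There are finitely many deterministic protocols, and a *protocol* is a mixture of them. Let $U$ be the number of units set aside. A protocol *represents the study* if its final assignment has law exactly $\pi$.

## 3 Construction

For a deterministic protocol $s$, let $P_s$ be the law of its final assignment and $u_s$ its expected value of $U$. The best representation solves the linear program

$$\min_{x\ge0}\ \sum_sx_su_s\qquad\text{subject to}\qquad\sum_sx_sP_s=\pi. \tag{3}$$

It is feasible because all units may be set aside. The constraint forces $\sum_sx_s=1$.

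**Subgroup discovery.** Having observed $A$, draw $s$ with probability $x_sP_s(A)/\pi(A)$ and replay $s$ on $A$. This produces subgroups $C_1,C_2,\dots$ without using outcomes or changing any treatment. By Bayes' rule, the protocol, subgroups and treatments have the same joint law as if the protocol had been run. In particular,

$$A_{C_r}\mid\{\text{history up to and including the selection of }C_r\}\ \sim\ D_{C_r}. \tag{4}$$

**Inference.** Hold the potential outcomes fixed. By (4), every unbiasedness statement, tail bound or randomization test valid under $D_{C_r}$ remains valid for the discovered subgroup, conditionally on its history. What remains is to determine how many units (3) must set aside.

## 4 Analysis

### 4.1 Exact Representation

Define the overlap between the study and the designs by

$$n_*=\sum_{i=1}^n\min_{a\in\Sigma}\frac{\pi_i(a)}{\nu_i(a)}.$$

**Theorem 4.1.** *Assume independent treatments and (2), and take any design family. Among protocols representing the study, the largest expected number $N^\star$ of units in blocks satisfies*

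$$n_*-c\,n_*^{4/5}k^{1/5}\ \le\ N^\star\ \le\ n_*.$$

*In particular, if $\pi=\nu$, some representation has $\mathbb EU\le c\,n\,(k/n)^{1/5}$.*

Thus, when $k=o(n_*)$, the optimal coverage depends to first order only on the marginals of the designs. A design supported on two of the $2^k$ allocations is as attainable as complete randomization.

For a binary observational study and designs with fair marginals, $n_*=2\sum_i\min\{\pi_i(0),\pi_i(1)\}$. This is the expected total of the matching weights of Li & Greene (2013). No positivity is required of $\pi$ itself.

### 4.2 High-Probability Coverage

For feasibility questions, only the supports of the designs matter. Let $L(a)$ be the smallest number of units left uncovered by disjoint $k$-sets $C$ with $D_C(a_C)>0$.

**Theorem 4.2.** *Assume (2) and $A\sim\nu$. For every design family and every $\lambda\ge(k/n)^{1/5}$,*

$$\mathbb P\{L(A)>c\lambda n\}\le e^{-\lambda^2n}.$$

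For fair marginals, the same bound multiplied by $n+1$ holds in a completely randomized trial with equal arms. Its law has density at most $n+1$ with respect to fair coins.

### 4.3 Sharpness

**Proposition 4.3.** *Let $\pi=\nu$ be fair coins and $16\le k\le n$. Let each design treat either its whole block or none of it. Then every representation has $\mathbb EU\ge\sqrt{nk}/8$.*

So the range $k=o(n)$ cannot be enlarged, and the exponent $1/5$ cannot be raised above $1/2$.

The order $\lambda^2n$ in Theorem 4.2 is also optimal when $c\lambda\le1/2$. For fair coins and designs with equal arms, $L(A)\ge|\sum_i(2A_i-1)|$, and the binomial tail gives a matching lower bound.

## 5 Applications

### 5.1 The Number of Exactly Balanced Subgroups

Let $M$ be the largest number of parts in a partition whose parts all satisfy (1) with $\delta=0$, and let $M=0$ if there is none. This is the feasibility limit of the UTRS program with exact balance, minimum arm size one, and no fairness constraint. *General position* means that any $B+1$ of the points $\phi(X_i)$ are affinely independent.

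**Corollary 5.1.** *Let treatment be binary, let $k=B+2\le n$, and let the points $\phi(X_i)\in\mathbb R^B$ be arbitrary.*

*(i) Under fair coins, with probability at least $1-\exp(-n^{3/5}k^{2/5})$,*

$$M\ge\big\{1-c(k/n)^{1/5}\big\}\frac n{B+2}.$$

*(ii) In general position, $M\le n/(B+2)$. Under fair coins, a prespecified partition with at least $n/(2B+2)$ parts can then be exactly balanced with probability at most $1/2$.*

*(iii) For arbitrary independent treatments, put $n_*=2\sum_i\min\{\pi_i(0),\pi_i(1)\}$. Then*

$$\mathbb EM\ge\frac{n_*-c\,n_*^{4/5}k^{1/5}}{B+2}.$$

*Conversely, $\mathbb EM\le n_*/(B+2)$ if the $X_i$ are distinct scalars, $\phi(x)=(x,\dots,x^B)$ with $B$ even, and all $\pi_i(1)\le1/2$.*

This closes the factor of two left by greedy extraction, for every $B=o(n)$ and with no model for the covariates.

Statistical parity with a fixed positive tolerance does not change this limit, provided both sensitive groups have size proportional to $n$. Spreading the leftover units evenly, with weight zero, keeps every subgroup of size $o(n)$. All parity gaps then vanish.

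### 5.2 Outcome-Driven Selection

Guarantee (4) supports inference because the construction ignores outcomes. The objective in UTRS does use them. The next result shows that demanding the balance of an optimal design does not protect against this.

**Corollary 5.2.** *Let treatments be fair coins, and let*

$$Y_i=\beta_0+\beta^\top\phi(X_i)+\tau A_i+e_i,$$

*where the $e_i$ are i.i.d. with a fixed law $Q$ and independent of $A$. Let $k=o(n)$. Take any design families with fair marginals whose supported allocations come with weights satisfying (1), where $\delta\|\beta\|_1\to0$.*

*For every coupling $(e^1,e^0)$ of $Q$ with itself, there are $(1-o_{\mathbb P}(1))n/k$ disjoint $k$-sets $C$ with $D_C(A_C)>0$ such that the empirical law of their estimates $\widehat\tau(C)$ converges weakly, in probability, to the law of $\tau+e^1-e^0$.*

Every unit here has effect $\tau$. Yet the reported effects can follow any distribution compatible with the two marginal noise laws.

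For example, take $Q=N(0,\sigma^2)$, $e^0=-e^1$, and designs with equal arms and equal weights. Merging the blocks into two subgroups, as in Appendix C, gives

$$\widehat\tau_1-\widehat\tau_2\ \xrightarrow{\ p\ }\ 4\sigma\sqrt{2/\pi},\qquad\sum_iw_i^2=O_{\mathbb P}(1/n). \tag{5}$$

The high-probability error bound in Theorem 4.1 of UTRS tends to zero for these weights. It therefore does not hold uniformly over feasible subgroup–weight pairs, contrary to the discussion there.

## 6 Limitations

The results establish existence. Program (3) is extremely large and requires known assignment probabilities, and we give no efficient algorithm. Guarantee (4) conditions on earlier blocks, not on later ones. Finally, the range of $k$ and the leading coverage are optimal, but the best exponent in the remainder is only located between $1/5$ and $1/2$.

## Appendix A: Finding One Block

Let $\mu$ be a law on $\Sigma^V$, where $V$ is a set of $m$ units. Subscripts denote marginals, and $f_S^\mu=\mu_S/\nu_S$. Call $\mu$ *$\lambda$-flat* if

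$$f_S^\mu(\sigma)\le(1+\lambda)^{|S|}\quad\text{for all }S\subseteq V,\ \sigma\in\Sigma^S.$$

We show that a flat law has a $k$-set on which every design has nearly nonnegative expected log-density.

### A.1 A lower bound on all patterns

**Lemma A.1.** *Let $\rho=\bigotimes_{i\in W}\rho_i$ with all $\rho_i(a)\ge\gamma>0$, and let $\mu$ be any law on $\Sigma^W$. Put $G_S=\min_\sigma\mu_S(\sigma)/\rho_S(\sigma)$. If $S$ includes each $i$ independently with probability at most $p\le1/2$, then*

$$\mathbb EG_S\ge\exp\{-\mathrm{KL}(\mu\|\rho)-16p^2|W|/\gamma\}.$$

*Proof.* We first show that every $x:\Sigma\to[0,\infty)$ satisfies

$$(1-p)\sqrt{\mathbb E_{\rho_i}x}+p\sqrt{\min x}\ \ge\ e^{-8p^2/\gamma}\,\mathbb E_{\rho_i}\sqrt x. \tag{6}$$

By homogeneity, assume $\mathbb Ex=1$, and write $\min x=1-u$. The left side is at least $1-pu\ge e^{-2pu}$. Since $\sqrt x\le1+(x-1)/2-(1-x)_+^2/8$, we have $\mathbb E\sqrt x\le e^{-\gamma u^2/8}$. Now (6) follows from $2pu-\gamma u^2/8\le8p^2/\gamma$.

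For $f\ge0$, let $G_S(f)=\min_\sigma\mathbb E_\rho[f\mid A_S=\sigma]$. We claim that

$$\mathbb E_S\sqrt{G_S(f)}\ge e^{-8p^2|W|/\gamma}\,\mathbb E_\rho\sqrt f. \tag{7}$$

This is an equality for empty $W$. Otherwise fix $j\in W$, and let $f_a$ be the restriction of $f$ to $A_j=a$. For $S'\subseteq W\setminus\{j\}$,

$$G_{S'}(f)\ge\mathbb E_{a\sim\rho_j}G_{S'}(f_a),\qquad G_{S'\cup\{j\}}(f)=\min_aG_{S'}(f_a).$$

Condition on $S\setminus\{j\}=S'$ and apply (6) to $x(a)=G_{S'}(f_a)$. An inclusion probability below $p$ only increases the left side of (6). Averaging over $S'$ and applying induction to each $f_a$ proves (7).

Take $f=\mu/\rho$. Jensen's inequality gives $\mathbb E_\rho\sqrt f=\mathbb E_\mu f^{-1/2}\ge e^{-\mathrm{KL}(\mu\|\rho)/2}$. Finally, $\mathbb EG_S\ge(\mathbb E\sqrt{G_S})^2$. ∎

### A.2 Conditional marginals of a flat law

For $P\subseteq V$, write $\mu^z$ for $\mu$ conditioned on $A_P=z$.

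**Lemma A.2.** *Let $\mu$ be $\lambda$-flat with $\lambda\le1$, and let $|P|\le2\lambda m$. Then*

$$\mathbb E_{z\sim\mu_P}\sum_{i\notin P}\chi^2(\mu_i^z\|\nu_i)\le66\,\eta^{-3}\lambda^2m.$$

*Proof.* Fix $z$. For $i\notin P$, let $a_i$ maximize $r_i=\mu_i^z/\nu_i-1$, and put $b_i=r_i(a_i)\in[0,1/\eta]$. The function $b_i-r_i$ is nonnegative with $\nu_i$-mean $b_i$, so it is at most $b_i/\eta$. Hence

$$\chi^2(\mu_i^z\|\nu_i)\le\mathbb E_{\nu_i}(b_i-r_i)^2\le b_i^2/\eta.$$

Define

$$\xi_i=\frac{\mathbb 1\{A_i=a_i\}}{(1+\lambda)\nu_i(a_i)}-1,\qquad g_i=(\mathbb E_{\mu^z}\xi_i)_+=\frac{(b_i-\lambda)_+}{1+\lambda},\qquad q_i=\frac{\eta^2g_i}2\le\frac12.$$

Let $S\subseteq V\setminus P$ include each $i$ independently with probability $q_i$. Since $f_S^{\mu^z}(a_S)=f^\mu_{P\cup S}(z,a_S)/f_P^\mu(z)$, flatness gives

$$\mathbb E_{\mu^z}\prod_{i\notin P}(1+q_i\xi_i)=\mathbb E_S\frac{f_S^{\mu^z}(a_S)}{(1+\lambda)^{|S|}}\le\frac{(1+\lambda)^{|P|}}{f_P^\mu(z)}.$$

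We have $-1\le\xi_i\le1/\eta$, and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. By Jensen's inequality, the logarithm of the left side is at least

$$\sum_i\big(q_ig_i-q_i^2/\eta^2\big)=\frac{\eta^2}4\sum_ig_i^2.$$

Average over $z$ and use $\mathbb E\log f_P^\mu(z)=\mathrm{KL}(\mu_P\|\nu_P)\ge0$. This gives $\mathbb E\sum_ig_i^2\le8\eta^{-2}\lambda^2m$. The result follows from $b_i^2\le2\lambda^2+8g_i^2$. ∎

### A.3 The block lemma

**Lemma A.3.** *There are $\lambda_0\le1/16$ and $c_1$ such that the following holds. If $\mu$ is $\lambda$-flat, $\lambda\le\lambda_0$ and $k\le\lambda^4m$, then some $k$-set $C\subseteq V$ satisfies*

$$\mathbb E_{\sigma\sim D_C}\log f_C^\mu(\sigma)\ge-c_1k(\lambda^2+\zeta),\qquad\zeta=(\lambda k/m)^{1/3}.$$

*Proof.* Define

$$\Gamma_S(\mu)=\inf_D\prod_\sigma f_S^\mu(\sigma)^{D(\sigma)},$$

where $D$ ranges over all laws on $\Sigma^S$ with marginals $\nu_i$, and $0^0=1$. We use three properties.

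- **(a)** $\Gamma_S$ is concave in $\mu_S$, being an infimum of weighted geometric means.
- **(b)** If $C\subseteq S$, then $\Gamma_S\le\Gamma_C\le\Gamma_\emptyset=1$. To see this, extend a law on $\Sigma^C$ by $\nu_{S\setminus C}$ and apply Jensen's inequality.
- **(c)** If $\mu_S\ge G\bigotimes_{i\in S}\rho_i$ pointwise, then $\Gamma_S(\mu)\ge G\prod_{i\in S}e^{-\mathrm{KL}(\nu_i\|\rho_i)}$. Indeed, $\mathbb E_D\sum_i\log(\rho_i/\nu_i)(\sigma_i)$ depends only on the marginals of $D$.

Property (c) is where matching marginals make the loss second order.

*Step 1: a nearly independent window.* Note that $\zeta\le\lambda$. Set

$$w=\lceil k/\zeta\rceil\le2k/\zeta,\qquad J=\lfloor\lambda^2/\zeta^2\rfloor\ge\lambda^2/(2\zeta^2),\qquad p=8k/w\le8\zeta\le1/2.$$

Then $Jw\le2\lambda^2k/\zeta^3=2\lambda m$.

Take a uniformly random ordering $i_1,\dots,i_m$ of $V$, independent of $A\sim\mu$. Let $h_t$ be the expected KL divergence from $\nu_{i_{t+1}}$ of the conditional law of $A_{i_{t+1}}$ given $A_{i_1},\dots,A_{i_t}$. Convexity of KL and symmetry of the ordering show that $h_t$ is nondecreasing.

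Since $\mathrm{KL}\le\chi^2$, Lemma A.2 gives $h_{Jw}=O(\lambda^2)$. Some $t\in\{0,w,\dots,(J-1)w\}$ therefore has

$$h_{t+w}-h_t\le h_{Jw}/J=O(\zeta^2).$$

Let $P$ be the first $t$ units in the ordering and $W$ the next $w$. Put $z=A_P$ and $\rho_i=\mu_i^z$, and define $T=\mathrm{KL}(\mu_W^z\|\bigotimes_{i\in W}\rho_i)$. We have $T=\mathrm{KL}(\mu_W^z\|\nu_W)-\sum_{i\in W}\mathrm{KL}(\rho_i\|\nu_i)$. The chain rule and Lemma A.2 give, respectively,

$$\mathbb ET=\sum_{j=0}^{w-1}(h_{t+j}-h_t)=O(\zeta k),\qquad\mathbb E\sum_{i\in W}\chi^2(\rho_i\|\nu_i)=O(\lambda^2w). \tag{8}$$

*Step 2: a random subset of the window.* Fix the ordering and $z$. Let $W'$ consist of those $i\in W$ with $\rho_i\ge\nu_i/2$ pointwise. Put $\omega_i=e^{-\mathrm{KL}(\nu_i\|\rho_i)}$ on $W'$, and $\omega_i=0$ on $W\setminus W'$.

On $W'$ we have $\mathrm{KL}(\nu_i\|\rho_i)\le\chi^2(\nu_i\|\rho_i)\le2\chi^2(\rho_i\|\nu_i)$. Off $W'$ we have $\chi^2(\rho_i\|\nu_i)\ge\eta/4$. In both cases,

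$$1-\omega_i\le4\chi^2(\rho_i\|\nu_i)/\eta. \tag{9}$$

Let $S$ include each element of $W$ independently with probability $p$. Let $S'\subseteq W'$ have independent inclusion probabilities $p\omega_i/(1-p+p\omega_i)\le p$. Define $G_{S'}$ as in Lemma A.1 for $\mu^z_{W'}$ and $\bigotimes_{W'}\rho_i$. By (c),

$$\mathbb E_S\Gamma_S(\mu^z)\ge\prod_{i\in W}(1-p+p\omega_i)\cdot\mathbb EG_{S'}.$$

Apply Lemma A.1 with $\gamma=\eta/2$. The divergence on $W'$ is at most $T$, so

$$\mathbb E_S\Gamma_S(\mu^z)\ge\exp\Big\{-2p\sum_{i\in W}(1-\omega_i)-T-32p^2w/\eta\Big\}.$$

Given the ordering, $S$ is independent of $z$, and $\mu_S=\mathbb E_z\mu_S^z$. Average over $z$ and the ordering. Using (a), Jensen's inequality, (8), (9) and $pw=8k$, we obtain

$$\mathbb E\Gamma_S(\mu)\ge x:=\exp\{-\tfrac12c_1k(\lambda^2+\zeta)\}$$

for some $c_1$ depending only on $\eta$. Choose $\lambda_0$ small enough that $x\ge e^{-k}$.

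*Step 3: exactly $k$ units.* Since $|S|$ is binomial with mean $8k$, Chernoff's bound gives

$$q:=\mathbb P(|S|<k)\le e^{-3k}\le x/(1+x).$$

Let $\Gamma^*=\max_{|C|=k}\Gamma_C(\mu)$. By (b), $x\le q+(1-q)\Gamma^*$. Hence $\Gamma^*\ge(x-q)/(1-q)\ge x^2$, and a maximizing $C$ proves the lemma. ∎

## Appendix B: Proofs for Section 4

### B.1 Steering into a target set

**Lemma B.1.** *Let $(k/n)^{1/5}\le\lambda\le\lambda_0$, and let $\mathcal F\subseteq\Sigma^n$ be nonempty. Some deterministic protocol always ends in $\mathcal F$ and satisfies*

$$\mathbb EU\le c_2\lambda n+\frac2\lambda\log\frac1{\nu(\mathcal F)}.$$

*Proof.* At any stage, let $V$ be the set of unassigned units and $m=|V|$. Let $\alpha$ be the $\nu$-probability of $\mathcal F$ given the values assigned so far. Let $\mu$ be the law of $A_V$ under $\nu$, conditioned on those values and on $\mathcal F$. Assigning $\sigma$ to $S\subseteq V$ multiplies $\alpha$ by $f_S^\mu(\sigma)$.

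While $m\ge\lambda n$, proceed as follows, breaking ties by a fixed rule.

- If $\mu$ is not $\lambda$-flat, choose $(S,\sigma)$ with $f_S^\mu(\sigma)>(1+\lambda)^{|S|}$. Set $S$ aside with treatments $\sigma$. Then $\log\alpha$ increases by at least $\lambda|S|/2$.
- If $\mu$ is $\lambda$-flat, Lemma A.3 applies because $k\le\lambda^5n\le\lambda^4m$. Use its set $C$ as the next block. The conditional expected decrease of $\log\alpha$ is at most $c_1k\{\lambda^2+(\lambda k/m)^{1/3}\}$. In particular, $\alpha$ stays positive.

Once $m<\lambda n$, set the remaining units aside and complete the assignment to a member of $\mathcal F$. This is possible because $\alpha>0$.

The intervals $(m-k,m]$ belonging to different blocks are disjoint. On every run, therefore,

$$\sum_{\text{blocks}}k\{\lambda^2+(\lambda k/m)^{1/3}\}\le\lambda^2n+(\lambda k)^{1/3}\int_0^ny^{-1/3}\,dy\le\tfrac52\lambda^2n.$$

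Let $d$ count the units set aside before the final completion. Since $\alpha\le1$, summing expected increments gives

$$0\ge\log\nu(\mathcal F)+\tfrac\lambda2\,\mathbb Ed-\tfrac52c_1\lambda^2n.$$

As $U\le d+\lambda n$, the lemma holds with $c_2=1+5c_1$. ∎

From now on, take $c=\max\{c_2+2,\,1/\lambda_0\}$.

### B.2 Proof of Theorem 4.1

*Matching marginals.* Suppose $\pi=\nu$, and put $\lambda=(k/n)^{1/5}$. If $\lambda>\lambda_0$, set all units aside. Otherwise, linear programming duality shows that the value of (3) is

$$\max\{\mathbb E_\nu g:\ g:\Sigma^n\to\mathbb R,\ \ \mathbb E_{P_s}g\le u_s\text{ for all }s\}.$$

Take a feasible $g$. For each assignment $a$, let $\mathcal F_a=\{a':g(a')\ge g(a)\}$, and let $s$ be the protocol that Lemma B.1 supplies for $\mathcal F_a$. Then

$$g(a)\le\mathbb E_{P_s}g\le u_s\le c_2\lambda n+\frac2\lambda\log\frac1{\nu(\mathcal F_a)}.$$

For $a\sim\nu$, the quantity $\nu(\mathcal F_a)$ is a valid $p$-value: it is at most $y$ with probability at most $y$. Thus $\mathbb E\log\{1/\nu(\mathcal F_a)\}\le1$. Since $\lambda^2n\ge1$,

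$$\mathbb E_\nu g\le c_2\lambda n+2/\lambda\le c\lambda n.$$

*General lower bound.* Let $\theta_i=\min_a\pi_i(a)/\nu_i(a)$, and write $\pi_i=\theta_i\nu_i+(1-\theta_i)\pi_i'$ for a law $\pi_i'$. Retain each unit independently with probability $\theta_i$. Set the others aside, with independent treatments drawn from $\pi_i'$.

Apply the preceding case to the $N$ retained units. The final assignment has law $\pi$. Given the retained set, at most $cN^{4/5}k^{1/5}$ further units are set aside in expectation, and this bound is trivial when $N<k$. Now use $\mathbb EN=n_*$ and $\mathbb EN^{4/5}\le n_*^{4/5}$.

*Upper bound.* A block is selected before its treatments are drawn. In any representation, therefore,

$$\mathbb P(i\text{ is in a block})\,\nu_i(a)=\mathbb P(i\text{ is in a block},\ A_i=a)\le\pi_i(a).$$

So unit $i$ is in a block with probability at most $\theta_i$. Sum over $i$. ∎

### B.3 Proof of Theorem 4.2

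The claim is trivial for $\lambda>\lambda_0$. Otherwise, suppose that $\mathcal F=\{a:L(a)>c\lambda n\}$ has probability greater than $e^{-\lambda^2n}$. Lemma B.1 gives a protocol ending in $\mathcal F$ with $\mathbb EU\le c\lambda n$. But every run has $U\ge L(A)>c\lambda n$, a contradiction. ∎

### B.4 Proof of Proposition 4.3

Let $\xi_r\in\{-1,1\}$ record the arm of the $r$-th block. After the last block, extend this sequence to length $N=\lfloor n/k\rfloor$ with fresh fair signs. Each sign is fair given its predecessors, so the signs are independent.

The units set aside and the added signs each contribute at most $U$ to the difference below:

$$\Big|k\sum_{r\le N}\xi_r-\sum_i(2A_i-1)\Big|\le2U.$$

Khinchin's inequality gives $\mathbb E|\sum_r\xi_r|\ge\sqrt{N/2}$ (Szarek, 1976). Also $N\ge n/(2k)$ and $\mathbb E|\sum_i(2A_i-1)|\le\sqrt n$. Hence $2\,\mathbb EU\ge\sqrt{nk}/2-\sqrt n\ge\sqrt{nk}/4$. ∎

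## Appendix C: Proofs for Section 5

**Proof of Corollary 5.1.** Radon's theorem splits any $B+2$ points of $\mathbb R^B$ into two nonempty sets with intersecting convex hulls. Fix such a split for each $k$-set $C$, and let $D_C$ choose the treated side by a fair coin. Both supported allocations satisfy (1) with $\delta=0$, and leftover units can join any block with weight zero. Theorem 4.2 now gives (i), and Theorem 4.1 gives the lower bound in (iii).

Exact balance is an affine dependence, so in general position it requires at least $B+2$ units. By Cover (1965), a fair two-coloring of $s$ points in general position in $\mathbb R^B$ has intersecting convex hulls with probability

$$1-2^{1-s}\sum_{j=0}^B\binom{s-1}j.$$

This is at most $1/2$ when $s\le2B+2$. Applying it to the smallest part proves (ii).

For the converse in (iii), the signed weights of a balanced subgroup annihilate every polynomial of degree at most $B$. Ordered by $X_i$, the nonzero signed weights must change sign at least $B+1$ times, since otherwise such a polynomial could match all their signs. Each subgroup thus contains at least $(B+2)/2$ treated units. Hence $\mathbb EM\le2\sum_i\pi_i(1)/(B+2)=n_*/(B+2)$. ∎

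**Proof of Corollary 5.2.** Set $e_i^{A_i}=e_i$, and draw $e_i^{1-A_i}$ from the corresponding conditional law of the coupling, independently across units. The pairs $(e_i^1,e_i^0)$ are then i.i.d. and independent of $A$.

Choose integers $h\to\infty$ with $h^4k/n\to0$. Divide $[-h,h)^2$ into $4h^4$ half-open squares of side $1/h$, and let $n_j$ count the pairs in square $j$. Conditionally on the pairs, apply Theorem 4.1 within each square, leaving uncovered any square with $n_j<k$. The expected number of uncovered units in these squares is at most

$$c\,k^{1/5}\sum_jn_j^{4/5}\le c\,n\,(4h^4k/n)^{1/5}=o(n).$$

Only $o_{\mathbb P}(n)$ pairs lie outside the squares. For every block $C$ and every $i\in C$, condition (1) gives

$$\big|\widehat\tau(C)-(\tau+e_i^1-e_i^0)\big|\le\delta\|\beta\|_1+2/h.$$

The blocks have equal size and cover $n-o_{\mathbb P}(n)$ units. The law of large numbers, applied to bounded Lipschitz test functions, completes the proof. ∎

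**Proof of (5).** Use the subgroups $\{i:e_i^1\ge0\}$ and $\{i:e_i^1<0\}$. Each block lies within one of them. Average the block weights within each subgroup, and give uncovered units weight zero. This preserves (1).

Each of the four subgroup–arm cells has $n/4+o_{\mathbb P}(n)$ covered units with equal weights, so $\sum_iw_i^2=O_{\mathbb P}(1/n)$. By the Cauchy–Schwarz inequality, omitting $o_{\mathbb P}(n)$ units does not change the limiting means of the noise. Since $\mathbb E[e^1\mid e^1\ge0]=\sigma\sqrt{2/\pi}$ and $e^0=-e^1$, the two estimates converge to $\tau\pm2\sigma\sqrt{2/\pi}$. ∎
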